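\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{Assumption}{\bf Assumption}
\newtheorem{Lemma}{\bf Lemma}
\newtheorem{Theorem}{\bf Theorem}
\newtheorem{Corollary}{\bf Corollary}
\newtheorem{Proposition}{\bf Proposition}
\newtheorem{Remark}{\bf Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\bm{1}}
\newenvironment{Proof}{\noindent{\em Proof:\/}}{\hfill $\Box$\par}

\begin{document}

\title{An Exact Convergence Condition for the Adaptive Distributed Observer and the Limits of Gain Tuning under Balanced Switching Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The adaptive distributed observer is known to recover every linear leader of polynomial growth, with any positive gains, over a jointly connected directed network. We determine how much connectivity it needs and how much can be won by changing its gains. Let $r$ be the size of the largest Jordan block of such a leader on the imaginary axis. On any switching digraph, the observer with equal gains converges if and only if the transition matrix of the underlying consensus system is $o(t^{1-2r})$. For the associated Euler-Lagrange control law, with bounded leader velocity and the usual bounds on the dynamics and the regressor, the threshold is $o(t^{-3})$. Our main result concerns changes of the weights by factors between $1/\kappa$ and $\kappa$. Whatever the switching, they multiply the logarithmic decay of a network of $N$ followers by at most $\kappa$ if the old and new weights are undirected, and by at most $1+4N^2(\kappa-1)$ if they are balanced. The first bound is attained, a directed ring attains the second up to an absolute constant for $\kappa\ge2$, and no bound holds on general digraphs. Finally, when every edge between followers lies on a cycle, we give a graph condition that is necessary and sufficient for recovering all leaders of polynomial growth.
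\end{abstract}

\section{Introduction}
A distributed observer supplies every follower of a multi-agent system with an estimate of the leader's state, and so reduces leader-following consensus to a set of local tracking problems. For uncertain Euler-Lagrange (EL) systems over jointly connected switching networks, this design was carried out in \cite{CH14}, where each follower knows the leader's system matrix. The adaptive distributed observer of \cite{CH16} estimates that matrix as well, for a neutrally stable leader and an undirected network. Directed networks were admitted in \cite{WLH}. Liu and Huang \cite{LH} then proved that the observer converges for every leader of polynomial growth, every jointly connected digraph and every pair of positive gains, and used it to make EL systems follow a ramp. The monograph \cite{CSH} collects these and later results. Recently, leaders with a known system matrix and limited exponential growth were treated over undirected jointly connected networks \cite{CLH}.

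These results give sufficient conditions. They leave open how far joint connectivity can be weakened, and whether a better choice of gains can make up for a poorer network. Both questions concern the speed of a time-varying consensus system, since the estimation error has to outrun the leader. For cut-balanced weights, convergence to consensus is decided by the edges of infinite total weight \cite{HT}, so it survives a bounded rescaling, but this gives no speed. The estimates of \cite{MG} and \cite{OPS} allow growing connectivity windows and bound the speed from one side only. On a fixed undirected graph, a comparison of quadratic forms shows that rescaling the weights by at most $\kappa$ changes the decay rate by at most the factor $\kappa$ \cite{DS}. That argument does not extend to products of noncommuting matrix exponentials. Two-sided heat kernel estimates for varying weights are given in \cite{DHZ}, but they require a Poincar\'e inequality at all times.

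In this paper, we will answer the two questions in three steps. First, Theorem~\ref{th1} gives a necessary and sufficient condition for convergence of the observer on an arbitrary switching digraph, in terms of transition matrices. Second, Theorem~\ref{th2}, our main result, bounds the effect of any rescaling of the weights that keeps the network undirected or balanced. It needs no connectivity and no dwell time. Its undirected bound is exact, and its balanced bound has the optimal order, which is quadratic in the number of followers. We know of no earlier comparison of this kind under arbitrary switching. Third, for digraphs in which every edge between followers lies on a cycle, Theorem~\ref{th3} identifies the weakest graph condition under which the observer result of \cite{LH} remains true. Theorem~\ref{th4} transfers the threshold to EL systems. The necessity statements concern the observer and control law of \cite{LH}, and not all conceivable control laws.

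The following notation will be used. $\one$ is a column of ones and $e_k$ is the $k$th unit vector, with dimensions given by the context. $\|\cdot\|$ is the Euclidean norm or its induced norm, and $\|\cdot\|_\infty$ is the maximal absolute row sum. Inequalities between vectors or matrices are entrywise. The letter $c$ stands for positive constants that do not depend on time and may change from line to line. A switching signal $\sigma$ takes finitely many values and is constant on intervals $[t_{k-1},t_k)$, $k\ge1$, where $t_0=0$ and $t_k-t_{k-1}\ge\tau_0>0$. By inserting further instants, we arrange that $t_k-t_{k-1}\le2\tau_0$, and we call $[t_{k-1},t_k)$ slot $k$.

\section{Problem Formulation and Assumptions}
The followers are the EL systems
\begin{equation}\label{el}
M_i(q_i)\ddot q_i+C_i(q_i,\dot q_i)\dot q_i+G_i(q_i)=\tau_i,\qquad i=1,\ldots,N,
\end{equation}
with $q_i,\tau_i\in\RR^n$ and smooth coefficients. As usual, $\dot M_i-2C_i$ is skew symmetric, and $M_ix+C_iy+G_i=Y_i(q_i,\dot q_i,x,y)\Theta_i$ for a known smooth regressor $Y_i$ and an unknown constant vector $\Theta_i$. The leader is
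\begin{equation}\label{leader}
\dot v=Sv,\qquad q_0=Cv,
\end{equation}
where $v\in\RR^m$ and $(C,S)$ is observable. Let $\rho$ be the largest real part of an eigenvalue of $S$, and let $r$ be the size of the largest Jordan block whose eigenvalue has real part $\rho$. If $\rho\ge0$, we say that the leader is of \emph{type} $(\rho,r)$. A constant is of type $(0,1)$ and a ramp is of type $(0,2)$.

Communication is described by a switching digraph\footnote{The Appendix lists the graph terminology.} $\bar{\mathcal G}_{\sigma(t)}$ on the nodes $0,1,\ldots,N$, with weights $a_{ij}(t)$ determined by $\sigma(t)$. Node $0$ is the leader, and no edge enters it. The subgraph on the followers is $\mathcal G_{\sigma(t)}$. The adaptive distributed observer of \cite{CH16}, \cite{LH} is
\begin{equation}\label{obs}
\dot S_i=\mu_1\sum_{j=0}^Na_{ij}(t)(S_j-S_i),\qquad
\dot\eta_i=S_i\eta_i+\mu_2\sum_{j=0}^Na_{ij}(t)(\eta_j-\eta_i),
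\end{equation}
where $S_0=S$, $\eta_0=v$ and $\mu_1,\mu_2>0$. It \emph{converges} for a given $S$ if $\hat S_i=S_i-S$ and $\hat\eta_i=\eta_i-v$ tend to zero for all $i$ and all $v(0)$, $S_i(0)$, $\eta_i(0)$. A control law \emph{achieves consensus} if, for all initial conditions of the agents and the controller, the solution exists on $[0,\infty)$ and $q_i-q_0\to0$, $\dot q_i-\dot q_0\to0$.

\textbf{\emph{Problem Description:}} Find the networks on which (\ref{obs}) converges and on which the control law of \cite{LH} achieves consensus, and find how much the class of admissible leaders can be enlarged by changing the gains.

Each result below names the assumptions that it uses from the following list.

\begin{Assumption}\label{as1}
The spectrum of $S$ lies in the closed left half-plane.
\end{Assumption}

\begin{Assumption}\label{as2}
For every $v(0)$, the leader's velocity $\dot q_0$ is bounded.
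\end{Assumption}

\begin{Assumption}\label{as3}
The eigenvalues of $M_i(q_i)$ lie between two positive constants, $\|C_i(q_i,\dot q_i)\|\le k_c\|\dot q_i\|$ for a constant $k_c$, and $Y_i(q_i,\dot q_i,x,y)$ is bounded, uniformly in $q_i$, when $(\dot q_i,x,y)$ ranges over a bounded set.
\end{Assumption}

\begin{Assumption}\label{as4}
At all times $\mathcal G_{\sigma(t)}$ is balanced, that is, $\sum_{j=1}^Na_{ij}(t)=\sum_{j=1}^Na_{ji}(t)$ for $i=1,\ldots,N$.
\end{Assumption}

\begin{Assumption}\label{as5}
At all times every edge of $\mathcal G_{\sigma(t)}$ lies on a directed cycle of $\mathcal G_{\sigma(t)}$.
\end{Assumption}

\begin{Remark}
Assumptions \ref{as1}--\ref{as3} follow \cite{LH}. The bound on $Y_i$ replaces the bound on $G_i$ in that paper, whose proof also uses the boundedness of $Y_i$. It holds for the manipulators considered there. An undirected $\mathcal G_{\sigma(t)}$ satisfies Assumption \ref{as4}, which implies Assumption \ref{as5}. Neither assumption restricts the edges from the leader or implies any connectivity.
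\end{Remark}

\section{Main Results}
We begin with the scalar system that underlies (\ref{obs}). A \emph{weight function} $b$ is a family of nonnegative piecewise continuous functions $b_{ij}(t)$, $1\le i\le N$, $0\le j\le N$, with $b_{ii}=0$. Let $\Phi_b(t,s)\in\RR^{N\times N}$ be the transition matrix of
\begin{equation}\label{cons}
\dot x_i=\sum_{j=1}^Nb_{ij}(t)(x_j-x_i)-b_{i0}(t)x_i,\qquad i=1,\ldots,N.
\end{equation}
For $t\ge s$ it is nonnegative, with a positive diagonal and row sums at most one. In particular, (\ref{cons}) obeys the comparison principle for differential inequalities. The \emph{logarithmic decay} of $b$ is
\begin{equation}\label{udef}
u_b(t)=-\ln\Big(\frac1N\one^T\Phi_b(t,0)\one\Big)\ge0 .
\end{equation}
It exceeds $-\ln\|\Phi_b(t,0)\|_\infty$ by an amount between $0$ and $\ln N$.

We write $\Phi_\mu$ when $b=\mu a$. Let $b^s$ equal $\mu_1a$ before time $s$ and $\mu_2a$ from then on. For $0\le s\le t$, put
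\[
\psi(t,s)=e^{-u_{b^s}(t)}=\frac1N\one^T\Phi_{\mu_2}(t,s)\Phi_{\mu_1}(s,0)\one .
\]

\begin{Theorem}\label{th1}
Let the leader be of type $(\rho,r)$, and let $w(t)=e^{\rho t}\sum_{k=0}^{r-1}t^k/k!$. On any switching digraph, the observer (\ref{obs}) converges if and only if
\begin{equation}\label{crit}
\Psi(t):=\psi(t,t)+w(t)\psi(t,0)+\int_0^tw(t-s)w(s)\psi(t,s)\,ds\to0
\end{equation}
as $t\to\infty$. For $\mu_1=\mu_2=\mu$, this is equivalent to
\begin{equation}\label{criteq}
t^{2r-1}e^{\rho t}\|\Phi_\mu(t,0)\|_\infty\to0 .
\end{equation}
\end{Theorem}

\begin{Proof}
Let $x(t)=\Phi_{\mu_1}(t,0)\one$. From (\ref{obs}), $\hat S_i(t)=\sum_j[\Phi_{\mu_1}(t,0)]_{ij}\hat S_j(0)$ and
\begin{equation}\label{voc}
\hat\eta_i(t)=\sum_{j=1}^N[\Phi_{\mu_2}(t,0)]_{ij}e^{St}\hat\eta_j(0)
+\int_0^t\sum_{j=1}^N[\Phi_{\mu_2}(t,s)]_{ij}e^{S(t-s)}\hat S_j(s)\eta_j(s)\,ds .
\end{equation}

Suppose that (\ref{crit}) holds. Then $\|\hat S_i(t)\|\le cx_i(t)\le cN\psi(t,t)\to0$. Let $V(t)=\max_{s\le t}\max_i\|\hat\eta_i(s)\|$. Since $\|e^{St}\|\le cw(t)$ and $w\ge1$, we have $\|\eta_j(s)\|\le cw(s)(1+V(t))$ for $s\le t$. Hence (\ref{voc}) gives
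\begin{equation}\label{small}
\|\hat\eta_i(t)\|\le c\Psi(t)(1+V(t)).
\end{equation}
Choose $T$ such that $c\Psi\le1/2$ on $[T,\infty)$. Then $V(t)\le\max\{V(T),(1+V(t))/2\}$, so $V$ is bounded, and (\ref{small}) yields $\hat\eta_i\to0$.

Conversely, suppose that the observer converges. Let $J$ be the upper triangular nilpotent Jordan block of size $r$. Choose an eigenvalue $\lambda$ with real part $\rho$ and a matrix $W\in\mathbb C^{m\times r}$ of rank $r$ such that $SW=W(\lambda I+J)$, with $W$ real if $\lambda$ is real. There is a real matrix $E$ with $EW=W\one\one^T$. Indeed, for nonreal $\lambda$ the columns of $\operatorname{Re}W$ and $\operatorname{Im}W$ are linearly independent, so $E$ can be prescribed on them. Once the $S_i(0)$ are fixed, the equations for $v$ and $\eta_i$ are linear with real coefficients, so convergence also holds for complex $v(0)$, $\eta_i(0)$. For any $\varepsilon>0$, take
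\begin{equation}\label{init}
\hat S_i(0)=\varepsilon E,\qquad v(0)=We_r,\qquad\hat\eta_i(0)=\varepsilon We_r .
\end{equation}
Then $\hat S_i=\varepsilon x_iE$, which forces $\psi(t,t)\to0$. Moreover, $\hat\eta_i=e^{\lambda t}Wz_i$, where $z_0=0$, $z_i(0)=\varepsilon e_r$ and
\[
\dot z_i=Jz_i+\mu_2\sum_{j=0}^Na_{ij}(z_j-z_i)+\varepsilon x_i\one\one^T\big(z_i+e^{Jt}e_r\big).
\]
This linear system has nonnegative off-diagonal coefficients and a nonnegative input, so $z_i\ge0$. As $\one^Te^{Jt}e_r=e^{-\rho t}w(t)$, its last term is at least $\varepsilon x_ie^{-\rho t}w(t)e_r$. Variation of constants now gives
\begin{equation}\label{lower}
\frac{e^{\rho t}}N\sum_{i=1}^N\one^Tz_i(t)\ge\varepsilon w(t)\psi(t,0)+\varepsilon\int_0^tw(t-s)w(s)\psi(t,s)\,ds .
\end{equation}
The left side tends to zero because $W$ has rank $r$. This proves (\ref{crit}).

Finally, $\int_0^tw(t-s)w(s)\,ds$ is asymptotic to $t^{2r-1}e^{\rho t}/(2r-1)!$. Therefore
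\begin{equation}\label{sandwich}
t^{2r-1}e^{\rho t}\max_{s\le t}\psi(t,s)\to0\ \Longrightarrow\ (\ref{crit})\ \Longrightarrow\ t^{2r-1}e^{\rho t}\min_{s\le t}\psi(t,s)\to0 .
\end{equation}
For equal gains $\psi(t,s)$ does not depend on $s$, and we obtain (\ref{criteq}).
\end{Proof}

\begin{Remark}\label{rem2}
The proof of sufficiency uses only $\|e^{St}\|\le cw(t)$, so it also covers slower leaders, including those with a Hurwitz $S$. Under joint connectivity, $\Phi_\mu(t,s)$ decays exponentially in $t-s$, and Lemma 1 of \cite{LH} follows. If all followers know $S$, then $\hat\eta(t)=(\Phi_{\mu_2}(t,0)\otimes e^{St})\hat\eta(0)$ for the stacked error, and the exact condition is $t^{r-1}e^{\rho t}\|\Phi_{\mu_2}(t,0)\|_\infty\to0$. With equal gains, estimating $S$ thus costs exactly the factor $t^r$. By (\ref{init}), this is so even for arbitrarily small initial errors.
\end{Remark}

We next study how $u_b$ depends on $b$. The proof will reduce to an inequality on a single cycle. For $f,p>0$, let
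\[
\ell(f,p)=f\ln\frac fp-f+p=\max_{\theta\in\RR}\big[f\theta-p(e^\theta-1)\big].
\]
The second expression shows that $\ell$ is positively homogeneous and subadditive. Applying $\ln z\le z-1$ to $z=\sqrt{p/f}$ and to $z=f/p$ gives
\begin{equation}\label{ell}
(\sqrt f-\sqrt p)^2\le\ell(f,p)\le(f-p)^2/p .
\end{equation}

\begin{Lemma}\label{le1}
Let $l\ge2$, $\kappa\ge1$ and $\beta\in[1/\kappa,\kappa]$. Let $p_1,\ldots,p_l,f_1,\ldots,f_l$ be positive, let $p_{l+1}=p_1$, and let $\theta_1+\cdots+\theta_l=0$. Put
\[
\Xi=\sum_{k=1}^l\big[f_k\theta_k-\beta p_k(e^{\theta_k}-1)\big],\qquad
I_1=\sum_{k=1}^l\ell(f_k,p_k),\qquad I_2=\sum_{k=1}^l\ell(f_k,p_{k+1}).
\]
Then
\begin{equation}\label{cyc}
\Xi\le I_1+2l^2(\kappa-1)(I_1+I_2).
\end{equation}
If $l=2$ and $f_1f_2=p_1p_2$, the factor $2l^2$ can be replaced by $1/2$.
\end{Lemma}

\begin{Proof}
Let $p_*$ and $p^*$ be the least and the greatest of the $2l$ numbers $p_k,f_k$, and let $\Omega=4(\sqrt{p^*}-\sqrt{p_*})^2$. The closed sequence $\sqrt{p_1},\sqrt{f_1},\sqrt{p_2},\ldots,\sqrt{f_l},\sqrt{p_1}$ has $2l$ steps and total variation at least $\sqrt\Omega$. By the Cauchy-Schwarz inequality and (\ref{ell}),
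\begin{equation}\label{osc}
\Omega\le2l(I_1+I_2).
\end{equation}
Note also that $(z-p_*)^2/z\le4(\sqrt z-\sqrt{p_*})^2\le\Omega$ for all $z\in[p_*,p^*]$.

Let $f_k'=f_k+(\beta-1)p_*>0$. Since the $\theta_k$ sum to zero, replacing every $f_k$ by $f_k'$ does not change $\Xi$. Hence $\Xi\le\sum_k\ell(f_k',\beta p_k)$. In view of (\ref{osc}), it suffices to show that
\begin{equation}\label{edge}
\ell(f_k',\beta p_k)\le\ell(f_k,p_k)+(\kappa-1)\Omega .
\end{equation}
We drop the index $k$. If $\beta\ge1$, then subadditivity and (\ref{ell}) give
\[
\ell(f',\beta p)\le\ell(f,p)+(\beta-1)\ell(p_*,p)\le\ell(f,p)+(\beta-1)\Omega .
\]
If $\beta<1$, then $f'-\beta f=(1-\beta)(f-p_*)$, and the definition of $\ell$ gives
\[
\ell(f',\beta p)=\ell(f',\beta f)+\beta\ell(f,p)+(1-\beta)(f-p_*)\ln\frac fp .
\]
By (\ref{ell}), the first term is at most $(1-\beta)^2\Omega/\beta$. In the last term,
\[
(f-p_*)\ln\frac fp=\frac{f-p_*}f\big[\ell(f,p)+f-p\big]\le\ell(f,p)+\Omega ,
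\]
because $p\ge p_*$. Adding up, $\ell(f',\beta p)\le\ell(f,p)+(1/\beta-1)\Omega$. This proves (\ref{edge}) and (\ref{cyc}).

Now let $l=2$ and $f_1f_2=p_1p_2=g^2$ with $g>0$. Write $f_1=ge^\phi$, $p_1=ge^\chi$ and $\theta_1=z-\chi$. Let $h(y)=\cosh y-1$ and
\[
h^*=\phi\sinh\phi-h(\phi)=\max_y\,[y\sinh\phi-h(y)].
\]
Substitution gives
\begin{align*}
\Xi&=2g\big[z\sinh\phi-\beta h(z)+\beta h(\chi)-\chi\sinh\phi\big],\\
I_1&=2g\big[h^*+h(\chi)-\chi\sinh\phi\big],\qquad I_2=2g\big[h^*+h(\chi)+\chi\sinh\phi\big].
\end{align*}
The power series of $h$ shows that $\beta h(z)\ge h(z)/\kappa\ge\kappa h(z/\kappa)$, so $z\sinh\phi-\beta h(z)\le\kappa h^*$. Thus
\[
\Xi\le2g\big[\kappa h^*+\kappa h(\chi)-\chi\sinh\phi\big]=I_1+\tfrac12(\kappa-1)(I_1+I_2),
\]
as claimed.
\end{Proof}

We can now prove the main result. A weight function is called undirected or balanced if its follower block $[b_{ij}(t)]_{i,j=1}^N$ is symmetric or balanced, respectively, for all $t$.

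\begin{Theorem}\label{th2}
Let $b$ and $\tilde b$ be balanced weight functions such that $b_{ij}(t)/\kappa\le\tilde b_{ij}(t)\le\kappa b_{ij}(t)$ for all $i,j,t$, where $\kappa\ge1$. Let $\nu\ge1$ bound the length of every directed cycle of every $b(t)$; one may always take $\nu=N$. Then
\begin{equation}\label{main}
u_{\tilde b}(T)\le\Gamma u_b(T)\quad\text{for all }T\ge0,\qquad
\Gamma=\begin{cases}\kappa&\text{if $b$ and $\tilde b$ are undirected},\\
1+4\nu^2(\kappa-1)&\text{otherwise}.\end{cases}
\end{equation}
\end{Theorem}

\begin{Proof}
We may assume $\kappa>1$. Fix $T$, and define on $[0,T]$ the positive vectors
\[
x(t)=\Phi_b(t,0)\one,\qquad\tilde x(t)=\Phi_{\tilde b}(t,0)\one,\qquad y(t)=\Phi_b(T,t)^T\one .
\]
The number $Z=y(t)^Tx(t)=Ne^{-u_b(T)}$ does not depend on $t$. Put
\[
p_i=x_iy_i/Z,\qquad f_{ij}=y_ix_j/Z,\qquad\theta_{ij}=\ln(\tilde x_j/\tilde x_i),
\]
so that $\sum_ip_i=1$. In this proof, $i$ and $j$ range over the followers. Since $b$ is balanced, the adjoint equation of (\ref{cons}) reads
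\[
\dot y_j=\sum_ib_{ij}(y_j-y_i)+b_{j0}y_j .
\]
It follows that $\dot p_i=\sum_j(b_{ij}f_{ij}-b_{ji}f_{ji})$. Therefore $\sum_i\dot p_i\xi_i=\sum_{i,j}b_{ij}f_{ij}(\xi_i-\xi_j)$ for every vector $\xi$. Using this identity together with $x_j/x_i=f_{ij}/p_i$ and $y_i/y_j=f_{ij}/p_j$, we obtain
\begin{align*}
\tilde R:=-\frac d{dt}\sum_ip_i\ln\tilde x_i&=\sum_{i,j}\big[b_{ij}f_{ij}\theta_{ij}-\tilde b_{ij}p_i(e^{\theta_{ij}}-1)\big]+\sum_i\tilde b_{i0}p_i,\\
R_1:=-\frac d{dt}\sum_ip_i\ln x_i&=\sum_{i,j}b_{ij}\ell(f_{ij},p_i)+\sum_ib_{i0}p_i,\\
R_2:=\frac d{dt}\sum_ip_i\ln y_i&=\sum_{i,j}b_{ij}\ell(f_{ij},p_j)+\sum_ib_{i0}p_i .
\end{align*}

We claim that, at almost every time,
\begin{equation}\label{point}
\tilde R\le R_1+\frac{\Gamma-1}2(R_1+R_2).
\end{equation}
Write $b=b'+b''$ and $\tilde b=\kappa b'+b''/\kappa$, where
\[
b'=\frac{\tilde b-b/\kappa}{\kappa-1/\kappa},\qquad b''=\frac{\kappa b-\tilde b}{\kappa-1/\kappa}.
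\]
Both $b'$ and $b''$ are nonnegative and balanced. Their follower blocks are therefore nonnegative combinations of adjacency matrices of directed cycles of length at most $\nu$ (see the Appendix). The three double sums above split accordingly into the quantities $\Xi$, $I_1$, $I_2$ of Lemma~\ref{le1}, one triple for each cycle, with $\beta=\kappa$ or $\beta=1/\kappa$. The lemma applies because the $\theta_{ij}$ sum to zero around a cycle. In the undirected case we use only cycles of length two, and $f_{ij}f_{ji}=p_ip_j$. Hence the double sums satisfy (\ref{point}). So do the leader terms, since $\tilde b_{i0}\le\Gamma b_{i0}$. This proves the claim.

It remains to integrate (\ref{point}). We have $x(0)=\tilde x(0)=y(T)=\one$, and hence $p(T)=x(T)/Z$ and $p(0)=y(0)/Z$. Three applications of Jensen's inequality give
\begin{align*}
\int_0^TR_1\,dt&=\sum_ip_i(T)\ln\frac1{x_i(T)}\le\ln\frac NZ=u_b(T),\\
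\int_0^TR_2\,dt&=\sum_ip_i(0)\ln\frac1{y_i(0)}\le\ln\frac NZ=u_b(T),\\
\int_0^T(\tilde R-R_1)\,dt&=-\sum_ip_i(T)\ln\frac{\tilde x_i(T)}{x_i(T)}\ge-\ln\frac{\one^T\tilde x(T)}Z=u_{\tilde b}(T)-u_b(T).
\end{align*}
Thus $u_{\tilde b}(T)-u_b(T)\le(\Gamma-1)u_b(T)$.
\end{Proof}

\begin{Remark}
The vector $p(t)$ is the distribution of a random walk conditioned never to reach the leader, and $\ell$ is the standard large-deviation cost of a jump process. The splitting of this cost into $h$ and $h^*$ for reversible chains is taken from \cite{MPR}. Decomposing a nonreversible chain into cycles of bounded length is also a known device \cite{Mat}. What we add is inequality (\ref{cyc}) and its use to compare two time-varying systems.
\end{Remark}

\begin{Corollary}\label{cor}
Under Assumption \ref{as4}, let $(\mu_1,\mu_2)$ and $(\tilde\mu_1,\tilde\mu_2)$ be gains with all four ratios $\tilde\mu_i/\mu_j$ in $[1/\kappa,\kappa]$. Let $\Gamma=\kappa$ if $\mathcal G_{\sigma(t)}$ is always undirected, and $\Gamma=1+4N^2(\kappa-1)$ otherwise. Suppose that (\ref{obs}) fails to converge for a leader of type $(\rho,r)$ with the first pair, and converges for a leader of type $(\tilde\rho,\tilde r)$ with the second. Then $\tilde\rho\le\Gamma\rho$, and if $\rho=0$, then
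\begin{equation}\label{degree}
2\tilde r-1<\Gamma(2r-1).
\end{equation}
\end{Corollary}

\begin{Proof}
Let $\tilde\psi$ be the function $\psi$ for the second pair. By Theorem \ref{th2}, $\psi(t,s)^\Gamma\le\tilde\psi(t,s')$ for all $s,s'\in[0,t]$. If either conclusion were false, then for large $t$
\[
\Big(t^{2r-1}e^{\rho t}\max_s\psi(t,s)\Big)^\Gamma\le t^{2\tilde r-1}e^{\tilde\rho t}\min_s\tilde\psi(t,s).
\]
By Theorem \ref{th1} and (\ref{sandwich}), the right side tends to zero, and then the first observer converges. This is a contradiction.
\end{Proof}

\begin{Remark}
The undirected bound is exact. If every follower is linked to the leader with unit weight during the intervals $[e^k,e^k+1)$, $k\ge1$, and there are no other edges, then $u_{\kappa\mu a}=\kappa u_{\mu a}$ and $u_{\mu a}(t)=\mu\ln t+O(1)$. With both gains equal to $\mu$, a leader of type $(0,r)$ is then recovered exactly when $\mu>2r-1$. The balanced bound is tested in Section \ref{secex}.
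\end{Remark}

By Corollary \ref{cor}, on a balanced network the ability to recover \emph{all} leaders of polynomial growth does not depend on the gains. We now describe it in terms of the graphs alone, under the weaker Assumption \ref{as5}.

Write $j\to_ki$ if $j=i$ or if $i$ is reachable from $j$ in the digraph of slot $k$. A \emph{route} over $(k',k]$ is a sequence of nodes $i_{k'},\ldots,i_k$ with $i_{h-1}\to_hi_h$ for $k'<h\le k$. Given a route $i_0,\ldots,i_k$ of followers, an interval $(h',h]$ with integers $0\le h'<h\le k$ is a \emph{contact} of this route if some route over $(h',h]$ leads from node $0$ to $i_h$. In other words, a message that leaves the leader after $t_{h'}$ can catch up with the route by $t_h$. Let $D_k$ be the largest number such that every route of followers over $(0,k]$ has $D_k$ pairwise disjoint contacts.

\begin{Lemma}\label{le2}
Under Assumption \ref{as5}, for any $\mu_1,\mu_2>0$ there is $\delta\in(0,1)$ such that, for all $s\ge0$ and $k\ge0$,
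\begin{equation}\label{two}
\delta^{D_k}\le\|\Phi_{b^s}(t_k,0)\|_\infty\le(1-\delta)^{D_k}.
\end{equation}
\end{Lemma}

\begin{Proof}
Let $P_k$ be the $(N+1)\times(N+1)$ stochastic transition matrix over slot $k$ of the system $\dot x_0=0$, $\dot x_i=\sum_{j=0}^Nb^s_{ij}(x_j-x_i)$. It has the form $e^{-\theta\bar{\mathcal L}}$, where $\bar{\mathcal L}$ is one of finitely many Laplacians and $\theta$ lies in a compact subset of $(0,\infty)$ that does not depend on $s$ or $k$. Hence $[P_k]_{ij}>0$ exactly when $j\to_ki$, and all positive entries are at least some fixed $\delta_0\in(0,1)$. Let $\delta=\delta_0^{N+1}$ and $P(k,k')=P_k\cdots P_{k'+1}$. Then $[P(k,k')]_{ij}>0$ exactly when a route over $(k',k]$ leads from $j$ to $i$.

For a follower $i$ and an index $k$, let $k^-$ be the largest $k'<k$ with $[P(k,k')]_{i0}>0$, if there is one. We first show that every positive entry in row $i$ of $P(k,k^-)$ is at least $\delta$. The argument adapts the one for type-symmetric products in \cite{Lor} to the presence of a leader.

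Fix $j$ with $[P(k,k^-)]_{ij}>0$. For $k^-\le h\le k$, let $z(h)$ be column $j$ of $P(h,k^-)$, let $A_h$ be its support, and let $B_h$ be the support of row $i$ of $P(k,h)$. The set $A_h\cap B_h$ is nonempty. Let $\zeta_h$ be the minimum of $z(h)$ on it, so that $\zeta_{k^-}=1$ and $\zeta_k=[P(k,k^-)]_{ij}$. For $h>k^-$ and $l\in A_h\cap B_h$, the entry $z_l(h)$ is a convex combination, with coefficients at least $\delta_0$, of the entries $z_{l'}(h-1)$ with $l'\to_hl$. All these $l'$ lie in $B_{h-1}$, and at least one lies in $A_{h-1}$. Thus $\zeta_h\ge\delta_0\zeta_{h-1}$. If $h-1>k^-$, then $0\notin B_{h-1}$, so the nodes $l'$ are followers. By Assumption \ref{as5} they are reachable from one another in slot $h$, and so they all lie in $A_h$. If in addition $A_h=A_{h-1}$, then $\zeta_h\ge\zeta_{h-1}$. The sets $A_h$ are nested and grow at most $N$ times. Therefore $\zeta_k\ge\delta$.

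Let $x(t)=\Phi_{b^s}(t,0)\one$, and define $d(i,k)$ like $D_k$ but using only routes that end at $i$. A contact remains a contact when its right endpoint is moved to $k$, since the message can follow the route. So if $k^-$ does not exist, then $d(i,k)=0$ and $x_i(t_k)=1$. Otherwise, the last member of any family of disjoint contacts begins at or before $k^-$, while $(k^-,k]$ is a contact of every route ending at $i$. Consequently,
\[
d(i,k)=1+\min_jd(j,k^-),\qquad x_i(t_k)=\sum_j[P(k,k^-)]_{ij}\,x_j(t_{k^-}),
\]
where $j$ ranges over the followers with $[P(k,k^-)]_{ij}>0$. Each coefficient in the sum is at least $\delta$, and their total is $1-[P(k,k^-)]_{i0}\le1-\delta$. Induction on $k$ gives $\delta^{d(i,k)}\le x_i(t_k)\le(1-\delta)^{d(i,k)}$. Taking the maximum over $i$ proves (\ref{two}).
\end{Proof}

\begin{Theorem}\label{th3}
Under Assumption \ref{as5}, the following statements are equivalent.
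\begin{enumerate}
\item[(a)] For some $\mu_1,\mu_2>0$, the observer converges for every leader satisfying Assumption \ref{as1}.
\item[(b)] For all $\mu_1,\mu_2>0$, the observer converges for every leader satisfying Assumption \ref{as1}.
\item[(c)] $D_k/\ln k\to\infty$ as $k\to\infty$.
\end{enumerate}
\end{Theorem}

\begin{Proof}
Recall that $\tau_0k\le t_k\le2\tau_0k$. For $t\in[t_k,t_{k+1})$, Lemma \ref{le2} gives $\max_s\psi(t,s)\le(1-\delta)^{D_k}$. Under (c), this decays faster than every power of $t$, so (b) follows from Theorem \ref{th1}, (\ref{sandwich}) and Remark \ref{rem2}. Clearly (b) implies (a). Under (a), apply Theorem \ref{th1} and (\ref{sandwich}) to a leader of type $(0,r)$. Since $\psi(t_k,s)\ge\delta^{D_k}/N$, we get $k^{2r-1}\delta^{D_k}\to0$. Thus $\liminf D_k/\ln k\ge(2r-1)/\ln(1/\delta)$ for every $r$, which is (c).
\end{Proof}

\begin{Remark}
On a jointly connected network, any $N$ consecutive connectivity windows form a contact of every route, so $D_k$ grows linearly. Condition (c) needs far less. It holds if the network is connected only in the slots $\lceil e^{\sqrt j}\rceil$, $j\ge1$, and it fails if the leader transmits only in the slots $2^j$. Counting connectivity windows would not give a necessary condition. Indeed, let the leader serve two mutually isolated followers in turn, changing from one to the other at the slots $2^{2^j}$. The first $k$ slots contain only $O(\ln\ln k)$ disjoint windows with a connected union, yet $D_k\ge k^{1/4}/2$ for large $k$.
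\end{Remark}

We finally return to the EL systems. The control law of \cite{LH}, which is of the Slotine-Li type \cite{SL}, consists of (\ref{obs}) and
\begin{equation}\label{law}
\begin{aligned}
\dot q_{ri}&=CS_i\eta_i-\alpha(q_i-C\eta_i),&s_i&=\dot q_i-\dot q_{ri},\\
\tau_i&=-K_is_i+Y_i\hat\Theta_i,&\dot{\hat\Theta}_i&=-\Lambda_i^{-1}Y_i^Ts_i,
\end{aligned}
\end{equation}
where $Y_i=Y_i(q_i,\dot q_i,\ddot q_{ri},\dot q_{ri})$, $\alpha>0$, and $K_i,\Lambda_i$ are symmetric positive definite.

\begin{Theorem}\label{th4}
Let Assumption \ref{as3} hold, and let the switching digraph be arbitrary. If $t^3\max_s\psi(t,s)\to0$, then (\ref{obs}), (\ref{law}) achieves consensus for every leader satisfying Assumption \ref{as2}. For $\mu_1=\mu_2=\mu$, this condition reads $\|\Phi_\mu(t,0)\|_\infty=o(t^{-3})$, and it is also necessary, already for a ramp leader.
\end{Theorem}

\begin{Proof}
Let $\tilde q_i=q_i-q_0$, $\tilde\Theta_i=\hat\Theta_i-\Theta_i$ and $d_i=C[(S+\alpha I)\hat\eta_i+\hat S_i\eta_i]$. Then $\dot q_{ri}=\dot q_0-\alpha\tilde q_i+d_i$, and the closed loop satisfies
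\begin{align}
\dot{\tilde q}_i+\alpha\tilde q_i&=s_i+d_i,\label{filter}\\
M_i\dot s_i+C_is_i+K_is_i&=Y_i\tilde\Theta_i.\label{slide}
\end{align}
As in \cite{SL} and \cite{LH}, the continuous function $\frac12(s_i^TM_is_i+\tilde\Theta_i^T\Lambda_i\tilde\Theta_i)$ has derivative $-s_i^TK_is_i$ between switching instants. Hence $s_i$ and $\tilde\Theta_i$ are bounded and $s_i$ is square integrable. The states of (\ref{obs}) exist for all time, so (\ref{filter}) excludes finite escape.

Suppose that $t^3\max_s\psi(t,s)\to0$. The vector $\dot v$ solves the observable system (\ref{leader}) with the bounded output $\dot q_0$, so it is bounded for every $v(0)$. Thus $\|e^{St}\|\le c(1+t)$. By Theorem \ref{th1} and Remark \ref{rem2}, $\hat\eta_i\to0$. Moreover, $\hat S_i$ and $\dot S_i$ are $o(t^{-3})$, and $\eta_i=O(t)$. It follows from (\ref{obs}) that $\dot{\hat\eta}_i\to0$, and so $d_i\to0$ and $\dot d_i$ is bounded. By (\ref{filter}), $\tilde q_i$ and $\dot{\tilde q}_i$ are bounded, and hence so are $\dot q_i$, $\dot q_{ri}$ and $\ddot q_{ri}=CS\dot v-\alpha\dot{\tilde q}_i+\dot d_i$. Assumption \ref{as3} and (\ref{slide}) now show that $s_i$ is Lipschitz. Being square integrable, it tends to zero, and (\ref{filter}) gives consensus.

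For necessity, let $S$ be the nilpotent Jordan block of size two, and let $C=he_1^T$ for a unit vector $h\in\RR^n$. Use the initial conditions (\ref{init}) with $W=I$, so that $q_0(t)=ht$. Then $\hat\eta_i=z_i$, $\eta_i$ and $\hat S_i$ are nonnegative, and $h^Td_i\ge\min\{1,\alpha\}\one^Tz_i$. By (\ref{lower}), $\sum_ih^Td_i(t)\ge ct^3\|\Phi_\mu(t,0)\|_\infty$. Since the weights are bounded, this norm falls by at most a constant factor over a unit interval. Therefore
\[
\sum_i\int_t^{t+1}h^Td_i(t')\,dt'\ge ct^3\|\Phi_\mu(t,0)\|_\infty .
\]
If consensus is achieved, the left side tends to zero, by (\ref{filter}) and the square integrability of $s_i$.
\end{Proof}

\begin{Remark}
By Lemma \ref{le2} and Theorem \ref{th4}, under Assumptions \ref{as2}, \ref{as3} and \ref{as5}, condition (c) of Theorem \ref{th3} can take the place of joint connectivity in Theorem 1 of \cite{LH}, for all positive gains.
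\end{Remark}

\section{Two Examples}\label{secex}
The first example shows that the factor $N^2$ in Theorem \ref{th2} cannot be avoided. Let $N\ge28$ and $L=\lfloor N/2\rfloor-1$, and number the followers modulo $N$. They form a fixed directed ring in which follower $i$ receives from follower $i-1$. During $[k,k+1)$, the leader transmits to all followers except $k+1,\ldots,k+L$. All weights equal one. This network is periodic, balanced and connected at every instant. Errors travel around the ring at speed $\mu$, and the arc that does not hear the leader travels at speed one. When the speeds agree, an error can stay inside the arc for a long time. The same mechanism governs populations in a moving habitat \cite{BDNZ}.

\begin{Proposition}\label{prop}
On this network, with $\lambda_0=4\pi^2/L^2$,
\begin{align}
\|\Phi_1(t,0)\|_\infty&\ge\tfrac12e^{-\lambda_0t},\label{slow}\\
\|\Phi_\mu(t,0)\|_\infty&\le ce^{-\mu t/11}\qquad\text{for $\mu=1/2$ and for all $\mu\ge2$}.\label{fast}
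\end{align}
\end{Proposition}

\begin{Proof}
The vector $x(t)=\Phi_\mu(t,0)\one$ solves
\begin{equation}\label{ring}
\dot x_i=\mu\big(x_{i-1}-x_i-a_{i0}(t)x_i\big).
\end{equation}
With $z=i-t$ taken modulo $N$, we have $a_{i0}=0$ for $z\in(0,L]$ and $a_{i0}=1$ otherwise.

Let $\mu=1$ and $\omega=\pi/L\le1/4$. Let $f$ be the $N$-periodic function that equals $\sin^2(\omega z)$ on $[0,L]$ and vanishes on $[L,N]$. Its derivative is Lipschitz, $|f'|\le\omega$, $f''\ge-2\omega^2$, and $f''$ is negative only where $f>1/2$. By Taylor's formula,
\[
f(z-1)-f(z)+f'(z)=\int_0^1(1-s)f''(z-s)\,ds\ge-\omega^2 .
\]
If the integral is negative, then $f(z)\ge1/2-\omega\ge1/4$. So in all cases it is at least $-\lambda_0f(z)$. As $a_{i0}(t)f(i-t)=0$, the function $e^{-\lambda_0t}f(i-t)$ is a subsolution of (\ref{ring}). It starts below $\one$, and $\max_if(i-t)\ge1/2$ for every $t$. This proves (\ref{slow}).

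Next, let $g$ be the continuous $N$-periodic function with $g(z)=z$ on $[-1,L]$ that is affine on $[L,N-1]$. It is $1$-Lipschitz because $N\ge2L+2$. The function $\exp(-\lambda t+\epsilon g(i-t))$ is a supersolution of (\ref{ring}) if, almost everywhere,
\[
\lambda\le\mu\big(1+a_{i0}-e^{\epsilon(g(z-1)-g(z))}\big)-\epsilon g'(z).
\]
Treating the cases $a_{i0}=0$ and $a_{i0}=1$ separately, we see that it suffices to have
\[
\lambda\le\mu(1-e^{-\epsilon})-\epsilon\qquad\text{and}\qquad\lambda\le\mu(2-e^{|\epsilon|})-|\epsilon| .
\]
For $\mu\ge2$ and $\epsilon=1/4$, both right sides exceed $0.096\mu$. For $\mu=1/2$ and $\epsilon=-1/4$, both exceed $0.1$. So $\lambda=\mu/11$ is allowed. A constant multiple of the supersolution starts above $\one$, which proves (\ref{fast}).
\end{Proof}

For the gains in (\ref{fast}), it follows that
\[
\liminf_{T\to\infty}\frac{u_{\mu a}(T)}{u_a(T)}\ge\frac\mu{11\lambda_0}>\frac{\mu L^2}{435}\ge\frac{\mu N^2}{2200}.
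\]
Hence, for $\kappa\ge2$ and $N\ge28$, the best factor in (\ref{main}) over all balanced networks with $N$ followers lies between $\kappa N^2/2200$ and $4\kappa N^2$. On the ring, even halving the gain from $1$ to $1/2$ speeds up the decay by a factor of order $N^2$. On an undirected network it could do so by at most a factor of two.

The order in (\ref{degree}) is optimal as well. Run the $k$th digraph of the ring, $k\ge0$, for one time unit starting at time $2k+e^{\lambda_0k}$, with no edges at other times. The new transition matrix at time $t$ equals the old one at time $\lambda_0^{-1}\ln t+O(1)$. Let $\mu_1=\mu_2=\mu$. For $\mu=1$, we have $\|\Phi_1(t,0)\|_\infty\ge c/t$ for large $t$, so by Theorem \ref{th1} the observer fails even for a constant leader. For $\mu=1/2$ and for $\mu\ge2$, it converges for every leader of type $(0,r)$ with $2r-1\le\mu L^2/435$. In particular, if $N\ge106$ and Assumption \ref{as3} holds, Theorem \ref{th4} shows that the EL systems achieve consensus with a ramp leader for $\mu=1/2$ and $\mu=2$, but not for $\mu=1$.

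The second example shows that Assumptions \ref{as4} and \ref{as5} cannot simply be dropped. It belongs to the classical family of counterexamples with growing intercommunication intervals (see Section III of \cite{OPS}). Let $N=2$, with unit weights and $\mu_1=\mu_2=\mu$. Phase $k\ge1$ has three steps with one edge each: $(1,2)$ for one time unit, $(0,1)$ for one time unit, and $(2,1)$ for $\ln(k+2)$ time units.

Let $x(t)=\Phi_\mu(t,0)\one$, so that $x_1\le x_2$ at all times. Let $X_k$ be the value of $x_2$ at the end of phase $k$, and let $\gamma=1-e^{-\mu}$. After the second step, the gap $x_2-x_1$ lies between $\gamma X_k$ and $X_k$. The third step multiplies the gap by $(k+2)^{-\mu}$, and the next phase subtracts $\gamma$ times the gap from $x_2$. Thus
\[
\gamma^2(k+2)^{-\mu}\le1-X_{k+1}/X_k\le\gamma(k+2)^{-\mu}.
\]
Phase $k$ ends at a time of order $k\ln k$. For $\mu<1$, the transition matrix therefore decays faster than every power of $t$, and the observer converges for all leaders satisfying Assumption \ref{as1}. For $\mu>1$, $X_k$ has a positive limit, and the observer converges for no leader. So without balance, no finite $\Gamma$ exists in (\ref{main}) for any $\kappa>1$. Moreover, any two consecutive phases form a contact of every route, so statements (a) and (c) of Theorem \ref{th3} hold here while (b) fails.

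\section{Conclusion}
We have found the exact condition under which the adaptive distributed observer converges on a switching digraph, and, for equal gains, the corresponding threshold for the EL control law built on it. Changing the gains by a factor $\kappa\ge2$ improves the logarithmic decay by at most the factor $\kappa$ on undirected networks and by at most a factor of order $\kappa N^2$ on balanced ones, and both limits are reached. When every edge between followers lies on a cycle, all leaders of polynomial growth are recovered exactly when the number of contacts grows faster than logarithmically. On general digraphs the answer depends on the gains, so no criterion in terms of the graphs alone applies to every pair of gains.

\section*{Appendix}
An edge $(j,i)$ carries information from node $j$ to node $i$. It is present exactly when $a_{ij}>0$, and $a_{ii}=0$. The Laplacian has off-diagonal entries $-a_{ij}$ and zero row sums. Node $i$ is reachable from node $j$ if a directed path leads from $j$ to $i$. A directed cycle is a closed directed path without repeated nodes, and its length is its number of edges. The follower subgraph is undirected if $a_{ij}=a_{ji}$ for all $i,j\ge1$. We call a digraph connected if every follower is reachable from node $0$. A switching digraph is jointly connected if time can be divided, at switching instants, into windows of bounded length such that the union of the digraphs in each window is connected.

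Every balanced nonnegative matrix with zero diagonal is a nonnegative combination of adjacency matrices of its own directed cycles. To see this, note that a node with an incoming edge also has an outgoing one, so a nonzero balanced matrix contains a cycle. Subtracting this cycle, multiplied by its least weight, preserves balance and removes an edge. Induction on the number of edges completes the argument. A symmetric matrix is directly a combination of cycles of length two.

\end{document}
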